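# A Short Proof of the Safety and Stability Guarantees for Learned Soft Constrained MPC Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatzikiriakos et al. (2024) approximate a nonlinear model predictive controller (MPC) by a one-step lookahead on a learned, soft constrained value function. Their main theorem guarantees constraint satisfaction from every state at which the tightened hard constrained problem is feasible. It assumes invariant scaled terminal sets with a decreasing terminal cost, an invariant feasible set, a sufficiently small error bound $\hat\varepsilon$, and the penalty condition $\eta\rho\ge V_{\max}+4\hat\varepsilon$. We give a shorter, self-contained proof by subtracting the current state cost from the value function. The resulting function has an invariant sublevel set that does not depend on the error, so $\eta\rho\ge V_{\max}$ already suffices. An example shows that the factor one in this condition cannot be lowered. For a positive definite state weight and a continuous terminal cost, the same inequality gives their input-to-state stability (ISS) theorem without any appeal to ISS-Lyapunov theory.

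## 1. Introduction

MPC handles constraints by solving an optimal control problem at each time step, which may be too expensive for the available hardware. One remedy is to learn the optimal value offline and to optimize only the next input online. Chatzikiriakos et al. (2024) showed that this can be done safely. They tighten the state constraints by $\eta$, soften them with a penalty weight $\rho$, and learn an approximation $\tilde V$ of the resulting value function $V$. Under the assumptions recalled below, they obtain ISS with respect to the learning error (their Theorem 3) and constraint satisfaction (their Theorem 4, the main result).

Their analysis uses two descent estimates. The first concerns $V$ and is passed to a general ISS-Lyapunov theorem. The second concerns $\tilde V$ and involves the optimal slacks. It enters an induction that converts between $V$ and $\tilde V$ and establishes descent and constraint satisfaction together, since each is needed for the other. The errors collected along the way give a margin of $4\hat\varepsilon$.

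*Contributions:* Under the same assumptions, we work with the single function

$$W(x)\triangleq V(x)-\|x\|_Q^2 \tag{1}$$

and the single closed-loop inequality

$$W(x^+)+\|x^+\|_Q^2\le W(x)+\textit{error}. \tag{2}$$

The error is now offset by the cost of the state at which a step *arrives*. Every step therefore either lands in the feasible set of the hard constrained problem, where $W\le V_{\max}$, or lowers $W$. Since $W>\eta\rho$ at unsafe states, constraint satisfaction follows from $\eta\rho\ge V_{\max}$. No overshoot has to be estimated, no level set of $\tilde V$ is needed, and the invariance argument does not use the penalty condition.

Summing (2) gives an explicit ISS estimate, which replaces the ISS-Lyapunov theorem and the comparison lemma behind it. For this result we assume $Q\succ0$ and a continuous terminal cost. These conditions supply the $\mathcal K_\infty$ bounds that the original proof asserts, and Appendix B shows that ISS can fail if either is omitted. Constraint satisfaction needs neither. None of our proofs invokes a result from the MPC or ISS literature.

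*Related work:* The controller, and the idea of fitting an invariant sublevel set inside the constraints by means of the penalty $\eta\rho$, are due to Chatzikiriakos et al. (2024). Milios et al. (2025) extend the scheme to learned policies and refer to the original arguments for both guarantees. We know of no other proof. Didier and Zeilinger (2024) prove a related ISS result for learned predictive barrier functions.

Several of our tools are classical. The shifted candidate solution is standard (Mayne et al., 2000), and its soft constrained form is due to Zeilinger et al. (2010). That a greedy policy loses two approximation errors per step is familiar from approximate dynamic programming (Bertsekas and Tsitsiklis, 1996). Definition (1) is an instance of cost rotation (Diehl et al., 2011). Averaging to find a time with small stage cost appears in Grimm et al. (2005), and our upper bound on $V$ follows the usual pattern in Rawlings et al. (2017). What is added here is the use of (1)–(2) for both guarantees, and the resulting removal of the error margin.

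**Outline:** Sections 2 and 3 recall the setting and give the elementary properties of $V$ and $W$. Section 4 derives (2), followed by stability in Section 4.1 and constraint satisfaction in Section 4.2. These two subsections are independent. Section 5 examines the sharpness of the penalty condition.

**Definitions:** We write $\|x\|_Q^2=x^\top Qx$, $|x|$ for the Euclidean norm, and $\mathbf 1$ for a vector of ones. Inequalities and maxima of vectors are componentwise. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. A continuous function $\beta(r,s)$ is of class $\mathcal{KL}$ if it increases strictly in $r$, vanishes at $r=0$, and decreases to zero as $s\to\infty$.

## 2. Problem Setting and MPC Background

Consider the system $x(k+1)=f(x(k),u(k))$, where $f$ is Lipschitz on bounded sets and $f(0,0)=0$. States and inputs must lie in the compact polytopes

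$$\mathcal X=\{x\mid H_xx\le\mathbf 1\},\qquad \mathcal U=\{u\mid H_uu\le\mathbf 1\}.$$

The stage cost is $\ell(x,u)=q(x)+\|u\|_R^2$, with $q(x)\triangleq\|x\|_Q^2$, $Q\succeq0$ and $R\succ0$.

Fix a horizon $N\ge1$, a tightening $\eta\in[0,1)$, and nondegenerate ellipsoids $\bar{\mathcal X}_{\rm f}\subseteq\mathcal X_{\rm f}$ centered at the origin. A state $x$ and inputs $u_0,\dots,u_{N-1}\in\mathcal U$ determine predictions $x_0=x$, $x_{i+1}=f(x_i,u_i)$. The feasible set of the tightened hard constrained MPC problem is

$$\mathcal X_N^\eta\triangleq\{x\mid \exists\,u_0,\dots,u_{N-1}\in\mathcal U:\ H_xx_i\le(1-\eta)\mathbf 1\ \text{ for } 0\le i<N,\ \ x_N\in\bar{\mathcal X}_{\rm f}\}.$$

The terminal cost $V_{\rm f}:\mathcal X_{\rm f}\to\mathbb R_{\ge0}$ is subject to the following condition.

**Assumption 1.** For every $\alpha\in[0,1]$ and $x\in\alpha\mathcal X_{\rm f}$ there is a *terminal input* $v\in\mathcal U$ with $f(x,v)\in\alpha\mathcal X_{\rm f}$ and $\ell(x,v)+V_{\rm f}(f(x,v))\le V_{\rm f}(x)$.

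Assumptions 1–4 of this paper correspond to Assumptions 2–5 of Chatzikiriakos et al. (2024).

## 3. Constraint penalties in the soft constrained value function

For $\rho>0$, the soft constrained problem is

$$V(x)\triangleq\min_{u,\xi,\alpha}\ V_{\rm f}(x_N)+\rho\|\xi_N\|_1+\sum_{i=0}^{N-1}\big(\ell(x_i,u_i)+\rho\|\xi_i+\xi_N\|_1\big) \tag{3a}$$

over $u_0,\dots,u_{N-1}\in\mathcal U$, slack vectors $\xi_0,\dots,\xi_N\ge0$ and $\alpha\in[0,1]$, subject to

$$H_xx_i\le(1-\eta)\mathbf 1+\xi_i+\xi_N\qquad(0\le i<N), \tag{3b}$$

$$x_N\in\alpha\mathcal X_{\rm f}\subseteq\{z\mid H_xz\le(1-\eta)\mathbf 1+\xi_N\}. \tag{3c}$$

Let $\mathcal F$ be the set of states at which (3) is feasible. Taking $\alpha=1$ and $\xi_N$ large shows that $\mathcal X_N^\eta\subseteq\mathcal F$. As in the original work, the minima defining the control laws are taken to be attained. We denote by $\pi(x)$ the first input of an optimal solution. In the original notation, $V$, $\mathcal F$ and $\pi$ are $V^{*,\rm s}$, $\mathcal X^\eta_{N,\rm s}$ and $\pi^{\rm s}_{\rm MPC}$.

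The proof of constraint satisfaction uses only the following two properties of (3), which are verified in Appendix A.1.

**Proposition 1.** *Let Assumption 1 hold, let $W=V-q$, and let $x\in\mathcal F$.*

*(a) $W(x)\ge0$, and $W(x)>\eta\rho$ if $x\notin\mathcal X$.*

*(b) The state $y=f(x,\pi(x))$ lies in $\mathcal F$, and $\ell(x,\pi(x))+V(y)\le V(x)$.*

The original paper motivates learning $V$ by a continuity result (its Theorem 1). It is not used below, but for completeness Appendix A.2 gives a short proof without Lagrange duality.

**Proposition 2.** *Let $V_{\rm f}$ be defined on the whole state space and Lipschitz on bounded sets. Then $V$ is Lipschitz on every bounded subset of $\mathcal F$ on which deleting the constraint $\alpha\le1$ leaves the value of (3) unchanged.*

## 4. Analysis of the value function-based control law

Let $\tilde V$ be a real-valued function on $\mathcal F\cup f(\mathcal F\times\mathcal U)$. The approximate controller is

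$$\tilde u(x)\in\operatorname*{arg\,min}_{u\in\mathcal U}\ \ell(x,u)+\tilde V(f(x,u)), \tag{4}$$

and we write $x^+=f(x,\tilde u(x))$.

**Assumption 2.** The error $\varepsilon\triangleq\tilde V-V$ satisfies $|\varepsilon|\le\hat\varepsilon$ on $\mathcal F$.

**Assumption 3.** If $x\in\mathcal F$, then $x^+\in\mathcal F$.

For $x\in\mathcal F$, set

$$\bar\varepsilon(x)\triangleq|\varepsilon(x^+)|+|\varepsilon(f(x,\pi(x)))|\le2\hat\varepsilon .$$

**Lemma 3.** *Under Assumptions 1–3, every $x\in\mathcal F$ satisfies*

$$W(x^+)+q(x^+)\le W(x)+\bar\varepsilon(x). \tag{5}$$

**Proof.** Let $y=f(x,\pi(x))$. Using $q(x)\le\ell(x,\tilde u(x))$, minimality in (4), and Proposition 1(b),

$$q(x)+\tilde V(x^+)\le\ell(x,\pi(x))+\tilde V(y)\le V(x)+\varepsilon(y).$$

Hence $V(x^+)\le W(x)+\varepsilon(y)-\varepsilon(x^+)$, which implies (5). ∎

### 4.1. Stability

**Theorem 4.** *Let Assumptions 1–3 hold with $\eta\in[0,1)$, let $Q\succ0$, and let $V_{\rm f}$ be continuous. There are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K_\infty$ such that every trajectory under (4) with $x(0)\in\mathcal F$ satisfies*

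$$|x(k)|\le\beta(|x(0)|,k)+\sigma\Big(\max_{0\le i<k}\bar\varepsilon(x(i))\Big)\qquad\forall k\ge0,$$

*where the empty maximum is zero.*

**Proof.** Terminal inputs generate trajectories along which $V_{\rm f}$ does not increase and $q$ is summable. These trajectories tend to the origin, so $V_{\rm f}\ge V_{\rm f}(0)$. Subtracting this constant from $V_{\rm f}$, $V$ and $\tilde V$, we may assume $V_{\rm f}(0)=0$.

*An upper bound on $V$.* Let $\psi(t)\triangleq\sup\{V(x)\mid x\in\mathcal F,\ q(x)\le t\}$. This is finite: predictions from a bounded set are uniformly bounded, so any feasible inputs remain feasible with $\alpha=1$ and one fixed choice of large slacks. For small $\alpha>0$, terminal inputs and zero slacks are feasible from every $x\in\alpha\mathcal X_{\rm f}$ and give $V(x)\le V_{\rm f}(x)$. Thus $\psi(t)\to0$ as $t\to0$. Since $\psi$ is nondecreasing,

$$\varphi(t)\triangleq t+\int_1^2\psi(st)\,ds$$

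is a $\mathcal K_\infty$-function with $\varphi(t)\ge t+\psi(t)$.

*The trajectory estimate.* Fix $k$, and put $e=\max_{i<k}\bar\varepsilon(x(i))$ and $t=e+V(x(0))/(k+1)$. Summing (5) and using $W\ge0$ gives

$$\sum_{i=j+1}^k\big(q(x(i))-e\big)\le W(x(j))\qquad(0\le j\le k). \tag{6}$$

For $j=0$, this shows that the mean of $q(x(0)),\dots,q(x(k))$ is at most $t$. Now let $j\le k$ be the last index with $q(x(j))\le t$. If $j<k$, all summands in (6) are positive, so $q(x(k))\le e+W(x(j))\le t+\psi(t)$. If $j=k$, then $q(x(k))\le t$. In both cases,

$$\|x(k)\|_Q^2\le\varphi\Big(e+\frac{V(x(0))}{k+1}\Big).$$

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $Q$. Since $V(x)\le\varphi(\Lambda|x|^2)$ and $a+b\le2\max\{a,b\}$, the claim holds with

$$\sigma(s)=\sqrt{\varphi(2s)/\lambda},\qquad \beta(r,k)=\sigma\Big(\frac{\varphi(\Lambda r^2)}{k+1}\Big).\qquad ∎$$

### 4.2. Constraint satisfaction

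We return to general $Q\succeq0$ and $V_{\rm f}\ge0$. The remaining assumption of the original theorem limits the size of the error.

**Assumption 4.** $q(x)>2\hat\varepsilon$ for all $x\in\mathcal X\setminus\mathcal X_N^\eta$.

**Theorem 5.** *Let Assumptions 1–4 hold with $\eta\in(0,1)$, and let $V\le V_{\max}$ on $\mathcal X_N^\eta$. If*

$$\eta\rho\ge V_{\max}, \tag{7}$$

*then every trajectory under (4) with $x(0)\in\mathcal X_N^\eta$ satisfies $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$ for all $k\ge0$.*

**Proof.** First, $q(z)>2\hat\varepsilon$ for *every* $z\notin\mathcal X_N^\eta$. Indeed, if $z\notin\mathcal X$, then $sz$ lies on the boundary of $\mathcal X$ for some $s\in(0,1)$. This point is not in $\mathcal X_N^\eta$ because $\eta>0$, so $q(z)\ge q(sz)>2\hat\varepsilon$.

Let $\mathcal S\triangleq\{x\in\mathcal F\mid W(x)\le V_{\max}\}$. From $W\le V$, Proposition 1(a) and (7),

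$$\mathcal X_N^\eta\subseteq\mathcal S\subseteq\mathcal X .$$

For $x\in\mathcal S$, either $x^+\in\mathcal X_N^\eta\subseteq\mathcal S$, or $q(x^+)>2\hat\varepsilon$ and (5) gives $W(x^+)<W(x)$. Hence $\mathcal S$ is invariant. The input constraint is part of (4). ∎

The original condition $\eta\rho\ge V_{\max}+4\hat\varepsilon$ implies (7), so Theorem 5 contains Theorem 4 of Chatzikiriakos et al. (2024). It also covers their variant in which Assumption 3 is replaced by $f(\mathcal X\times\mathcal U)\subseteq\mathcal F$, because the proof needs $x^+\in\mathcal F$ only for $x\in\mathcal S\subseteq\mathcal X$.

## 5. Example

We show that (7) cannot be replaced by $\eta\rho\ge\theta V_{\max}$ for any constant $\theta<1$, even for linear systems and $\tilde V=V$. Let $\tau\in(0,1)$, $a=2(1+\tau)$, $x=(p,w)$ and

$$f(x,u)=(aw+u,\,0),\qquad\mathcal X=[-1,1]^2,\qquad\mathcal U=[-2,2].$$

Choose $N=2$, $\eta=\tfrac12$, $\rho=2$, $Q=\tau I$, $R=8/\tau^2$, and

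$$V_{\rm f}(x)=\tau\big(p^2+(1+a^2)w^2\big),\qquad\mathcal X_{\rm f}=\bar{\mathcal X}_{\rm f}=\{x\mid V_{\rm f}(x)\le\tau/4\}.$$

Assumption 1 holds with terminal input zero. Zero inputs reach the origin in two steps, so $\mathcal F=\mathbb R^2$ and Assumption 3 holds. The minima in (3) and (4) exist by compactness and lower semicontinuity. Since $\mathcal X_{\rm f}\subseteq\mathcal X_N^\eta$, Assumptions 2 and 4 hold for small $\hat\varepsilon>0$.

On $\mathcal X_N^\eta\subseteq[-\tfrac12,\tfrac12]^2$, zero inputs incur stage costs of at most $5\tau$ and require a single slack of at most $\tfrac12+\tau$. We may therefore take $V_{\max}=1+7\tau$, while $\eta\rho=1$.

The inputs $(-1-\tau,0)$ show that $x(0)=(0,\tfrac12)$ lies in $\mathcal X_N^\eta$. Minimality in (4) and Proposition 1(b) give $R\,\tilde u(x(0))^2\le V(x(0))<8$, so $|\tilde u(x(0))|<\tau$. Consequently

$$p(1)=1+\tau+\tilde u(x(0))>1 .$$

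The state constraint is violated for every $\tau\in(0,1)$, although $\eta\rho/V_{\max}\to1$ as $\tau\to0$.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Fix an optimal solution of (3) with $u_0=\pi(x)$.

(a) All terms in (3a) are nonnegative, so $V(x)\ge q(x)+\rho\|\xi_0+\xi_N\|_1$. If $x\notin\mathcal X$, then (3b) forces some component of $\xi_0+\xi_N$ to exceed $\eta$.

(b) Let $v$ be a terminal input for $x_N\in\alpha\mathcal X_{\rm f}$. At $y=x_1$, use the inputs $(u_1,\dots,u_{N-1},v)$, the slacks $(\xi_1,\dots,\xi_{N-1},0,\xi_N)$ and the same $\alpha$. The new instance of (3b), at $x_N$, holds by (3c). By Assumption 1, the new terminal state lies in $\alpha\mathcal X_{\rm f}$, and the sum of the stage and terminal costs falls by at least $\ell(x,u_0)$. The penalty changes only in that $\rho\|\xi_0+\xi_N\|_1$ is replaced by $\rho\|\xi_N\|_1$, which is no larger. ∎

### A.2. Proof of Proposition 2

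Following Chatzikiriakos et al. (2024), we eliminate $\alpha$ and the slacks. Let $\gamma$ be the norm with unit ball $\mathcal X_{\rm f}$, let $b=(1-\eta)\mathbf 1$, and let $h$ have components $h_j=\max_{z\in\mathcal X_{\rm f}}[H_xz]_j\ge0$. Without $\alpha\le1$, the constraints on $\alpha$ and the slacks read

$$\alpha\ge\gamma(x_N),\qquad\xi_N\ge\max\{0,\alpha h-b\},\qquad\xi_i+\xi_N\ge\max\{\xi_N,H_xx_i-b\}\quad(i<N).$$

For fixed inputs, the cost is least when all of these are equalities. The resulting cost $G(x,u)$ is a composition of maps that are Lipschitz on bounded sets. If $B$ is a set as in the statement, $G$ therefore has a Lipschitz constant $L$ on $B\times\mathcal U^N$. On $B$ we have $V=\min_uG(\cdot,u)$, so

$$|V(x)-V(x')|\le\max_{u\in\mathcal U^N}|G(x,u)-G(x',u)|\le L|x-x'|\qquad(x,x'\in B).\qquad ∎$$

The same proof applies to any slack penalty that is componentwise nondecreasing and Lipschitz on bounded sets.

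## Appendix B. Examples without stability

The following examples satisfy Assumptions 1–3 with zero error, and each violates just one of the two other hypotheses of Theorem 4. In both, $\mathcal X=\mathcal U=[-1,1]$, $\mathcal X_{\rm f}=\bar{\mathcal X}_{\rm f}=[-\tfrac18,\tfrac18]$, $\eta=\tfrac12$, $R=\rho=1$, $N=2$, and the terminal input is zero.

*Singular $Q$.* Take $f(x,u)=x$, $Q=0$, $V_{\rm f}=0$ and $\tilde V=V=0$. Every trajectory is constant, so ISS fails.

*Discontinuous $V_{\rm f}$.* Take $Q=1$, $f(x,u)=\tfrac12|x|\,|1-4x|+|u|$, $V_{\rm f}(0)=0$, and $V_{\rm f}(x)=1+3x^2$ for $x\ne0$. Assumption 1 holds because $|f(x,0)|\le\tfrac34|x|$ on $\mathcal X_{\rm f}$. The set $\mathcal F$ is compact, and $V$ is bounded and lower semicontinuous on it. Let $\tilde V$ equal $V$ on $\mathcal F$ and a constant larger than $\sup_{\mathcal F}V$ elsewhere. Then (4) has a minimizer, and Proposition 1(b) gives Assumption 3.

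The origin can be reached in one step only from $0$ or $\tfrac14$, and any prediction with $x_2\neq0$ costs at least $1$. For small $x\ne0$, it follows that

$$V(x)=x^2+\big(\tfrac14-f(x,0)\big)^2+\tfrac1{16}=\tfrac18-\tfrac14|x|+O(x^2).$$

By (5), a trajectory from a small $x(0)\ne0$ satisfies $V(x(k))\le V(x(0))<\tfrac18$. It can therefore converge to the origin only by reaching it exactly, which requires passing through $\tfrac14$. This rules out a bound $|x(k)|\le\beta(|x(0)|,k)$ with $\beta\in\mathcal{KL}$.
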